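# The Shape of the Error-Preference Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst who fits $k$ preferences to choice data will explain some of it, whether or not $k$ preferences produced it. How much? I determine the error-preference tradeoff graph of Liang (2018) on large menus, both for uniformly random choice and for a single preference with logit error. The graph converges to an explicit convex curve. The curve for random choice is also the worst case over all data sets: as the menu size $m$ grows, $m$ preferences always explain about 78.2% of the observations and $2m$ about 96.1%, and these constants are sharp. For choice functions on all subsets of $N$ alternatives, where a perfect fit typically takes $N-1$ preferences, the sharp constant for $N/2$ preferences is about 85.6%. Finally, under the Unique Games Conjecture, the graph of random choice is the best fit that an efficient algorithm can guarantee, even on data that one preference almost perfectly explains.

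## 1 Introduction

Let $D$ be a collection of choices from subsets of a finite set. Houtman and Maks (1985) ask how much of $D$ one preference can explain. Kalai et al. (2002) ask how many preferences it takes to explain all of it. Liang (2018) joins these questions in the *error-preference tradeoff graph*, which plots the unexplained observations against the number of preferences allowed. She estimates the number of preferences from the point at which the graph becomes flat.

To read such a graph, one needs to know how it looks when there is no heterogeneity to find. Even random choices are partly explained by one preference, and better explained by two. This paper asks what the graph of noise is, and how far an arbitrary data set must follow it.

The answer is not a straight line. With menus of size $m$, each preference explains a fraction $1/m$ of random choices. But three or more preferences over many alternatives must sometimes agree, so their contributions overlap. Minimizing the overlap amounts to finding the $k$ preferences that are *richest* in Liang's sense of having the most choice implications.

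The main result, in Section 4, solves this problem for large menus. For every value of $k/m$, it gives the limiting graph of a logit chooser, with random choice as a special case. It follows that no data set lies asymptotically above one explicit curve. The result also determines how many preferences Liang's estimator attributes to noise.

Section 5 takes up the setting of Kalai et al. (2002), in which every menu is observed. It finds the limiting graph of almost every choice function, and the maximal richness of $k$ preferences.

Section 6 turns to computation. It shows that, in the worst case, an efficient algorithm cannot tell the graph of an almost rational chooser from the graph of noise. Section 7 discusses earlier work, and the Appendix contains the proofs.

## 2 Example

A retailer shows each visitor $m$ items, drawn at random from a much larger catalogue, and each visitor picks one at random. An analyst tries to explain many such choices with $m$ preferences. Take $m$ to be large.

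If she draws the preferences independently at random, she leaves a fraction $(1-1/m)^m\approx 0.368$ unexplained.

She does better by splitting the catalogue into $m$ equal groups, and letting each preference rank its own group first and be random otherwise. A chosen item loses under its own preference with probability about $1/e$. About $m/e$ other preferences find none of their group on the menu and pick at random. This leaves a fraction $e^{-1-1/e}\approx0.255$.

Theorem 1 shows that the best she can do is about $0.218$. At the optimum, about 29% of the items are each ranked very high by one preference. The others share the remaining high ranks, in such a way that all are equally likely to go unexplained. By Corollary 1, she can reach $0.218$ however the menus and choices were generated.

## 3 Conceptual Framework

### 3.1 The Tradeoff Graph

Let $X=\{1,\dots,N\}$. A *preference* is a strict linear order on $X$. An *observation* is a pair $(x,A)$ with $x\in A\subseteq X$, and a *data set* $D$ is a finite nonempty multiset of observations. A set of preferences *explains* $(x,A)$ if one of its members ranks $x$ first in $A$.

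Write $e_k(D)$ for the smallest fraction of $D$ left unexplained by at most $k$ preferences, and define $e_k(\nu)$ likewise for a distribution $\nu$ over observations. The tradeoff graph is $k\mapsto e_k(D)$. For $|D|=n$, Liang's estimator $K^*_\lambda(D)$ is the smallest minimizer of $k+\lambda n\,e_k(D)$ over $k\ge1$.

**Definition 3.1.** *The worst-case graph $E_m(k)$ is the supremum of $e_k(D)$ over all $N$ and all data sets whose menus have at most $m$ elements.*

### 3.2 Choice Model

Fix $\gamma\ge0$, and let $w$ be the probability density on $[0,1]$ proportional to $e^{-\gamma u}$. Under the distribution $\nu_\gamma$, the menu $A$ is a uniformly random $m$-element subset of $X$, and $x\in A$ is chosen with probability

$$\frac{w(x/N)}{\sum_{y\in A}w(y/N)}.$$

This is logit choice with utility linear in rank, as in Liang's Example 8. I call $\nu_0$ *pure noise*.

**Observation 1.** *As $N\to\infty$, $e_k(\nu_0)$ increases to $E_m(k)$.*

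To see this, take any data set on $N\ge m$ alternatives and enlarge its menus to size $m$, which cannot reduce the error. Take optimal preferences for $\nu_0$ and relabel the alternatives at random. Each observation is then unexplained with probability $e_k(\nu_0)$, so $e_k(D)\le e_k(\nu_0)$. Conversely, $\nu_0$ is the empirical distribution of a data set, and this is also a data set on any larger set of alternatives.

## 4 The Limiting Graph

### 4.1 Main Result

Let

$$h(t)=-\ln(1-e^{-t}),\qquad \mathrm{Li}_2(z)=\sum_{j\ge1}z^j/j^2 .$$

**Definition 4.1.** *For $\alpha>0$, let*

$$S(u)=\begin{cases}h(u/\alpha)&0<u\le u_0,\\[2pt] \big[h(u_0/\alpha)-\gamma(u-u_0)\big]_+&u_0<u\le1,\end{cases}\tag{1}$$

*where $u_0\in(0,1)$ is the unique cutoff for which*

$$\int_0^1S(u)\,du=\frac{\pi^2}{6}\,\alpha.\tag{2}$$

*Set $F_\gamma(\alpha)=\int_0^1w(u)e^{-S(u)}\,du$ and $F_\gamma(0)=1$.*

**Theorem 1.** *Let $D_n$ consist of $n$ independent draws from $\nu_\gamma$. If $m\to\infty$, $N/m\to\infty$ and $n/(N\ln^2N)\to\infty$, then*

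$$\sup_{k\ge1}\big|e_k(D_n)-F_\gamma(k/m)\big|\to0\quad\text{in probability.}$$

*The same limit holds for $e_k(\nu_\gamma)$. The function $F_\gamma$ is continuous and convex, and decreases from 1 to 0.*

The proof treats high ranks as a scarce resource. If a preference places a share $t/m$ of the alternatives above $x$, it fails to explain a choice of $x$ with probability about $e^{-h(t)}$. Think of this rank as an indivisible item of size $h(t)$, given to $x$.

Failures of different preferences are asymptotically positively correlated, and a suitable arrangement makes them independent. So an alternative whose items have total size $s$ is, at best, unexplained with probability $e^{-s}$. Any $\alpha m$ preferences supply the same items, of total size $\alpha\int_0^\infty h=\alpha\pi^2/6$ per alternative.

The analyst would like to equalize $w(u)e^{-s}$ across alternatives, but the largest items are too large for this. These go to separate alternatives, which gives the first line of (1). The remaining items can be packed with vanishing waste to give the second line. A concave price schedule for items certifies that this allocation is optimal.

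### 4.2 The Worst Case

**Corollary 1.** *As $m\to\infty$, $\sup_k|E_m(k)-F_0(k/m)|\to0$. The curve $F_0$ is traced by $\theta\in(0,1)$ as*

$$\alpha=\frac{-\ln\theta}{\pi^2/6-\mathrm{Li}_2(\theta)},\qquad F_0(\alpha)=\theta-\alpha\big[\theta+(1-\theta)\ln(1-\theta)\big].\tag{3}$$

| $k/m$ | 1/2 | 1 | 2 | 3 |
|---|---|---|---|---|
| Independent random preferences | 0.607 | 0.368 | 0.135 | 0.050 |
| Worst case and pure noise, $F_0$ | 0.516 | 0.218 | 0.039 | 0.007 |
| Logit, $F_4$ | 0.268 | 0.108 | 0.021 | 0.004 |

*Table 1: Limiting fraction of observations left unexplained.*

Liang's conclusion suggests that indifference should give the graph a recognizable shape. On large random menus that shape is $F_0$. Suppose the chooser picks uniformly among her best available alternatives, and her top indifference class is a fixed share $\sigma>0$ of $X$. A menu meets this class in $(\sigma+o(1))m$ alternatives with high probability, and all other alternatives can be ranked last. Since the error of fixed preferences under $\nu_0$ is monotone in the menu size, her population graph approaches $F_0(k/(\sigma m))$.

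### 4.3 The Inferred Number of Preferences

Set $1/\lambda=\tau n/m$, so that each preference is charged a fraction $\tau/m$ of the observations.

**Corollary 2.** *Fix $\tau>0$, and assume the conditions of Theorem 1.*

*(a) If $\tau>w(0)$, then $K^*_\lambda(D_n)/m\to0$ in probability. If $\tau<w(0)$, there is $c>0$ such that $K^*_\lambda(D_n)\ge cm$ with probability tending to 1.*

*(b) If $\gamma=0$ and $\tau<1$, then $K^*_\lambda(D_n)/m$ converges in probability to the value of $\alpha$ in (3) at the unique solution of*

$$\theta\big(\pi^2/6-\mathrm{Li}_2(\theta)\big)+\theta+(1-\theta)\ln(1-\theta)=\tau.\tag{4}$$

For example, at $\tau=0.2$ pure noise is assigned about $1.37m$ preferences.

The threshold $w(0)=\gamma/(1-e^{-\gamma})$ increases with $\gamma$. When $1<\tau<w(0)$, the logit chooser is therefore assigned order $m$ preferences, while the random chooser is assigned $o(m)$. Liang's Claim 3 states that, with three alternatives, more accurate choice lowers the inferred number. This monotonicity does not extend to large menus.

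## 5 Extension: All Menus

A choice function $c$ defines a data set $D_c$ with one observation for each nonempty menu. Kalai et al. (2002) show that $N-1$ preferences always explain $D_c$, and that almost every $c$ needs this many. Their result locates the right endpoint of the graph. The next theorem describes the rest.

Following Liang, let the *richness* $l(\mathcal P)$ be the number of pairs $(x,A)$ that $\mathcal P$ explains, out of $N2^{N-1}$ in all. With the convention $0^0=1$, define

$$F_*(\beta)=\inf\ \mathbb E\prod_{r\ge0}(1-2^{-r})^{Z_r},\tag{5}$$

where the infimum is over jointly distributed nonnegative integer random variables with $\mathbb EZ_r\le\beta$ for every $r$.

**Theorem 2.** *Let $N\to\infty$ and $k/N\to\beta\in(0,1)$.*

*(a) Both $1-\max_{|\mathcal P|\le k}l(\mathcal P)/(N2^{N-1})$ and $\max_ce_k(D_c)$ converge to $F_*(\beta)$. For a uniformly random choice function, $e_k(D_c)\to F_*(\beta)$ in probability.*

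*(b) For every integer $j\ge2$,*

$$F_*(1/j)=\frac1j\Big[\sum_{r=0}^{j-2}(1-2^{-r})+\prod_{r\ge j-1}(1-2^{-r})\Big].$$

*(c) For $\beta\ge3/5$, $F_*(\beta)=(1-\beta)\,Q^{\beta/(1-\beta)}$, where $Q=\prod_{r\ge1}(1-2^{-r})\approx0.2888$.*

Thus $N/3$, $N/2$ and $3N/4$ preferences explain about 64.1%, 85.6% and 99.4% of any choice function. For almost every choice function they explain no more.

## 6 Can the Analyst Do Better?

The graph of structured data can lie far below $E_m$. But the analyst must compute the graph, and in practice she relies on the best preferences that some algorithm finds. The next result identifies what such an algorithm can guarantee, for every fixed menu size.

**Theorem 3.** *Fix $m\ge2$, $\bar k\ge1$ and $\eta\in(0,1/4)$, and consider data sets with menus of size $m$.*

*(a) For each $k\le\bar k$, a polynomial-time algorithm finds $k$ preferences that leave at most a fraction $E_m(k)+\eta$ unexplained.*

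*(b) Assuming the Unique Games Conjecture, it is NP-hard to distinguish data sets with $e_1(D)\le\eta$ from data sets with*

$$e_k(D)\ge E_m(k)-\eta\quad\text{for every }k\le\bar k.$$

So even if one preference is known to explain 99% of the data, no efficient algorithm can guarantee to beat the graph of noise by a fixed margin using $k$ preferences, unless P = NP. This is a worst-case statement, and it says nothing against algorithms tailored to a particular error model. The conjecture is due to Khot (2002). A proof has been announced (OpenAI, 2026), but I retain it as a hypothesis.

## 7 Related Literature

### 7.1 Fit and Complexity

Random choice has served as a benchmark for rationality tests since Becker (1962) and Bronars (1987). Crawford and Tian (2026) give recent asymptotic results for a single utility function on budget sets. Liang (2018) computes tradeoff graphs for particular small examples. I know of no earlier determination of the limiting or worst-case graph.

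Apesteguia and Ballester (2010) study the complexity of perfect rationalization by multiple preferences. The case $\bar k=1$ of Theorem 3(b) is due to Guruswami et al. (2011). My proof reduces from their general theorem and borrows their idea of sampling at a random scale. For one preference the computational threshold is the performance of a random order. Table 1 shows that for many preferences the threshold is strictly better than independent random orders achieve. Chatziafratis and Makarychev (2023) find a related role for nonuniform random solutions in constraints on trees.

### 7.2 Order Dimension and Packing

The number of orders needed to explain *every* observation with a given menu size was studied by Dushnik (1950), Spencer (1971), and Füredi and Kahn (1986). The random orders used in this literature give $E_m(k)\le(1-1/m)^k$. Spencer's constructions do much better when $k$ is exponentially large in $m$, which is a different regime from the one considered here.

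The closest combinatorial work is Biró et al. (2020). They use generalized Latin rectangles to bound the dimension of dense random posets in terms of Euler's product. The upper bound in Theorem 2(c) should be regarded as a variant of theirs. Theorem 2 adds a matching lower bound for the present problem, and identifies the limit for every $\beta$.

The allocation (1), when $\gamma=0$, has the form that Wang and Wang (2011) found for minimizing convex functions of sums with monotone marginal densities. Perfect packing of items with a decreasing density is also known in bin packing (Karmarkar, 1982). I prove the version needed here directly.

## 8 Conclusion

The graph of pure noise is the highest that any data set can have. It is attained by the richest sets of preferences, and it marks the limit of efficient computation. This paper determines that graph on large menus, together with its logit counterpart.

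Two problems remain open here. I have not determined $E_m(k)$ for fixed $m,k\ge3$. I also have no closed form for (5) beyond the values in Theorem 2.

## Appendix

## A Proofs from Main Text

### A.1 Preliminaries

The function $h$ is decreasing and is its own inverse, with

$$h'(t)=-\frac1{e^t-1},\qquad \int_t^\infty h=\mathrm{Li}_2(e^{-t}),\qquad\int_0^\infty h=\frac{\pi^2}6 .$$

Set $h(0)=\infty$.

I use the inequality of Harris (1960): if a random set contains each element independently, the probability of an intersection of increasing events is at least the product of their probabilities.

**Lemma 1.** *Equation (2) has a unique solution $u_0\in(0,1)$. Moreover, $\alpha\gamma<1/(e^t-1)$ for $0<t\le u_0/\alpha$.*

*Proof.* Let $\Phi(v)$ be the left side of (2) minus the right side when the cutoff is $v$. Then $\Phi(0+)=\infty$ and $\Phi(1)<0$. Differentiation gives

$$\Phi'(v)=\ell(v)\Big[\gamma-\frac1{\alpha(e^{v/\alpha}-1)}\Big],$$

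where $\ell(v)>0$ is the length of the part of $(v,1]$ on which $S$ is positive. The bracket is strictly increasing. Hence $\Phi$ first decreases, and then possibly increases to a negative value. It has exactly one zero, and the bracket is negative up to and including that zero. □

**Lemma 2.** *Let $a_1,\dots,a_R>0$ and $\beta_1,\dots,\beta_R\ge0$ satisfy $\sum_{j\le r}\beta_ja_j\le b-a_r$ for each $r$. Then there are nonnegative integer random variables with $\mathbb EZ_r=\beta_r$ and $\sum_rZ_ra_r\le b$ surely.*

*Proof.* Given $Z_1,\dots,Z_{r-1}$, let $Y=\lfloor(b-\sum_{j<r}Z_ja_j)/a_r\rfloor$. The hypothesis gives $\mathbb EY>\beta_r$. Using an independent coin, set $Z_r=Y$ with probability $\beta_r/\mathbb EY$, and $Z_r=0$ otherwise. □

### A.2 Proof of Theorem 1

Fix $\alpha>0$, and write $t_0=u_0/\alpha$ and $L=h(t_0)$. Equation (2) is equivalent to

$$\int_{u_0}^1S(u)\,du=\alpha\int_{t_0}^\infty h(t)\,dt=\int_0^L\frac{\alpha s}{e^s-1}\,ds.\tag{6}$$

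Given $k$ preferences, let $\mathrm{err}(x)$ be the probability that $(x,B\cup\{x\})$ is unexplained, where $B$ is a uniform $(m-1)$-element subset of $X\setminus\{x\}$.

The density of $\nu_\gamma$ relative to $\nu_0$ is $w(x/N)/\bar w(A)$, where $\bar w(A)$ is the average weight on $A$. This average is bounded away from zero and tends to 1 in probability. So, uniformly over the preferences, their error under $\nu_\gamma$ equals

$$\frac1N\sum_xw(x/N)\,\mathrm{err}(x)+o(1).\tag{7}$$

Lemmas 3 and 4 bound (7) from below. Lemmas 5 and 6 show that the bound is attained.

**Lemma 3.** *There is a bounded, increasing, concave function $\kappa$ on $[0,\infty]$, with $\kappa(0)=0$, such that $G:=\int_0^\infty\kappa(h(t))\,dt\le w(0)$ and the continuous function $\psi(u):=\min_{s\in[0,\infty]}[w(u)e^{-s}+\kappa(s)]$ satisfies*

$$\int_0^1\psi(u)\,du=F_\gamma(\alpha)+\alpha G .$$

*Proof.* Define $\kappa(0)=0$ and $\kappa'(s)=\rho(s)e^{-s}$, where

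$$\rho(s)=\begin{cases}w(u_0)e^{s-L}&s\le L,\\ w(\alpha h(s))&s\ge L.\end{cases}$$

The function $\rho$ is continuous, nondecreasing and at most $w(0)$. Therefore $\kappa(h(t))\le w(0)e^{-t}$, which bounds $\kappa$ and gives $G\le w(0)$.

The derivative $\kappa'$ is constant on $[0,L]$. For $s=h(t)\ge L$ it equals $w(\alpha t)(1-e^{-t})$. By Lemma 1 this increases in $t$, and so decreases in $s$. Thus $\kappa$ is concave.

The derivative of $w(u)e^{-s}+\kappa(s)$ in $s$ is $e^{-s}(\rho(s)-w(u))$. From (1), $\rho(S(u))=w(u)$ if $S(u)>0$, and $\rho(0)\ge w(u)$ if $S(u)=0$. Hence $S(u)$ attains the minimum that defines $\psi(u)$.

It remains to check that $\int_0^1\kappa(S(u))\,du=\alpha G$. The integral over $(0,u_0]$ equals $\alpha\int_0^{t_0}\kappa(h(t))\,dt$ by substitution. The remaining parts agree by (6), since $\kappa$ is linear on $[0,L]$. □

**Lemma 4.** *If $k/m\to\alpha'\in(0,\infty)$, then $\liminf e_k(\nu_\gamma)\ge F_\gamma(\alpha)-(\alpha'-\alpha)G$.*

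*Proof.* Fix $k$ preferences, and let $r_i(x)$ be the number of alternatives above $x$ in preference $i$. An observation is unexplained exactly when $B$ meets all $k$ strict upper contour sets of $x$.

Put $\delta=(m-m^{2/3})/N$. Let $B'$ contain each element of $X\setminus\{x\}$ independently with probability $1-e^{-\delta}$. By Chebyshev's inequality, $\Pr(|B'|\ge m)\le m^{-1/3}$. Outside this event, $B'$ can be enlarged to a copy of $B$. Harris's inequality now gives

$$\mathrm{err}(x)\ge\exp\Big(-\sum_ih(\delta r_i(x))\Big)-m^{-1/3}.$$

Since $\kappa$ is concave with $\kappa(0)=0$, it is subadditive. Hence

$$w(x/N)\,\mathrm{err}(x)\ge\psi(x/N)-\sum_i\kappa\big(h(\delta r_i(x))\big)-w(0)m^{-1/3}.$$

Each preference uses each rank once, and $\sum_{r\ge0}\kappa(h(\delta r))\le\kappa(\infty)+G/\delta$. Averaging over $x$, we find that (7) is at least

$$\int_0^1\psi-\frac kN\kappa(\infty)-\frac{k}{N\delta}G-o(1).$$

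As $k/N\to0$ and $k/(N\delta)\to\alpha'$, Lemma 3 completes the proof. □

An *allocation* is a uniform random variable $U\in(0,1]$, jointly distributed with a list of positive numbers $s_1,\dots,s_J$ of bounded length, such that

$$\mathbb E\,\#\{j:s_j\ge s\}\le\alpha h(s)\quad\text{for all }s>0.\tag{8}$$

Its *cost* is $\mathbb E[w(U)\exp(-\sum_js_j)]$.

**Lemma 5.** *If $k/m\to\alpha$, then $\limsup e_k(\nu_\gamma)$ is at most the cost of any allocation.*

*Proof.* Let $\bar J$ bound the length of the list. Independently for each $x$, draw a list conditional on $U\in((x-1)/N,x/N]$. Assign its entries to distinct, uniformly random indices in $\{1,\dots,k\}$. The score of $x$ under preference $i$ is the entry assigned to $i$, or zero if there is none. Each preference ranks by decreasing score and breaks ties arbitrarily.

Let $\mu_y(s)\le\bar J$ be the expected number of entries of $y$ that are at least $s$. Condition on $x$, on its list and indices, and on $B$. Say that $y\in B$ *blocks* entry $j$ of $x$ if $y$ scores at least $s_j$ under the corresponding preference. The observation is unexplained only if every entry is blocked.

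The alternatives $y\in B$ act independently. Each blocks entry $j$ with probability $\mu_y(s_j)/k$, and blocks two given entries with probability at most $\bar J^2/(k(k-1))$. Put $\Lambda_j=\frac1k\sum_{y\in B}\mu_y(s_j)$. For any set $I$ of entries, the probability that none is blocked is $\exp(-\sum_{j\in I}\Lambda_j)+O(1/m)$. By inclusion–exclusion, all entries are blocked with probability

$$\prod_j(1-e^{-\Lambda_j})+O(1/m).$$

Now average over $B$. The variance of $\Lambda_j$ is $O(1/m)$. By (8), its mean is at most

$$\frac{m-1}k\cdot\frac N{N-1}\min\{\alpha h(s_j),\bar J\}\le h(s_j)+o(1).$$

All error terms are uniform in $x$ and its list. Since $1-e^{-h(s)}=e^{-s}$, the expectation of $\mathrm{err}(x)$ given its list is at most $\exp(-\sum_js_j)+o(1)$. The expectation of (7) is thus at most the cost plus $o(1)$, and some realization does at least as well. □

**Lemma 6.** *There are allocations with cost arbitrarily close to $F_\gamma(\alpha)$.*

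*Proof.* It suffices to obtain $\sum_js_j\le S(U)$ with an arbitrarily small expected shortfall. The right side of (8) is $\int_s^\infty g_0$, where $g_0(s)=\alpha/(e^s-1)$. Call $g_0$ the *supply*.

If $U\le u_0$, use the single entry $S(U)$. This exhausts the supply on $[L,\infty)$. If $S(U)=0$, use the empty list.

Let $f$ be the density of $S(U)$ on $(0,L)$. For $\gamma>0$ it equals $\gamma^{-1}\mathbf 1\{s>L-\gamma(1-u_0)\}$, and for $\gamma=0$ it is zero. In both cases $f$ is bounded and nondecreasing. If $S(U)=s\in(0,L)$, use the single entry $s$ with probability $\min\{1,g_0(s)/f(s)\}$.

Let $\mathcal R$ be the event that no list has yet been assigned. The unused supply is $g=(g_0-f)_+$ on $(0,L)$. It is positive on an interval $(0,c)$ and vanishes above $c$, where $0<c\le L$. On $\mathcal R$ we have $c\le S(U)\le L$. By (6),

$$\mathbb E[S(U)\mathbf 1_{\mathcal R}]=V:=\int_0^csg(s)\,ds.\tag{9}$$

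Since $s/(e^s-1)$ is decreasing, $sg(s)$ is nonincreasing. Therefore $\int_a^csg(s)\,ds\le V(1-a/c)$ for $0\le a\le c$.

Fix an integer $T$ and set $a_r=c(1-r/T)$. Conditional on $\mathcal R$ and $S(U)=b$, put

$$\beta_r=\frac bV\int_{a_r}^{a_{r-1}}g,\qquad r=1,\dots,T-1.$$

Then $\sum_{j\le r}\beta_ja_j\le b(1-a_r/c)\le b-a_r$. Apply Lemma 2, and let the list contain $Z_r$ copies of $a_r$. Its sum is at most $b$, and its length is at most $LT/c$.

By (9), the unconditional expected number of these copies of $a_r$ is $\int_{a_r}^{a_{r-1}}g$. They therefore use only the unused supply, rounded down, and (8) holds. The expected shortfall is $V-\sum_ra_r\int_{a_r}^{a_{r-1}}g$. It tends to zero as $T\to\infty$, by dominated convergence. □

Lemmas 4–6 show that $e_k(\nu_\gamma)\to F_\gamma(\alpha)$ whenever $k/m\to\alpha>0$. Lemma 4 then shows that $-G$ is a subgradient of $F_\gamma$ at $\alpha$. So $F_\gamma$ is convex, continuous and decreasing on $(0,\infty)$.

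One preference explains an observation with probability at most $e^\gamma/m$, while $k$ independent random preferences fail with probability $(1-1/m)^k$. Hence $1-e^\gamma\alpha\le F_\gamma(\alpha)\le e^{-\alpha}$, which gives the limits at $0$ and $\infty$.

Next consider the sample, still with $k/m\to\alpha$. Applying Chebyshev's inequality to optimal preferences for $\nu_\gamma$ gives $e_k(D_n)\le e_k(\nu_\gamma)+o(1)$ in probability.

For the reverse inequality, record only the top $T=\min\{N,\lceil2(N/m)\ln m\rceil\}$ alternatives of each preference. A menu misses one of these $k$ lists with probability at most $k(1-T/N)^m\le k/m^2$. Consider the event that the menu meets every list, and the chosen alternative is not the menu's first element on any of them.

This event depends only on the lists, implies that the observation is unexplained, and has probability at least $e_k(\nu_\gamma)-k/m^2$. There are at most $N^{kT}=\exp(O(N\ln^2N))$ such events. By Hoeffding's inequality and a union bound, their sample frequencies converge uniformly to their probabilities. Thus $e_k(D_n)\to F_\gamma(\alpha)$ in probability.

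Finally, the graphs are monotone with values in $[0,1]$, and $F_\gamma$ decreases continuously from 1 to 0. Convergence on a finite grid of values of $\alpha$, taken arbitrarily fine, gives uniformity in $k$. □

### A.3 Proof of Corollary 1

Let $k/m\to\alpha$. By Observation 1, we can choose $N\ge m^2$ so that $e_k(\nu_0)$ is within $1/m$ of $E_m(k)$. Theorem 1 gives the limit, and uniformity follows from monotonicity as above.

For $\gamma=0$, equation (6) reads $(1-\alpha t_0)L=\alpha\int_{t_0}^\infty h$. Since $h$ is its own inverse,

$$L=\alpha\int_0^\infty\min\{h(t),L\}\,dt=\alpha\int_0^Lh.$$

With $\theta=e^{-L}=1-e^{-t_0}$, this is the first equation in (3). The average of $h$ over $[0,L]$ decreases strictly from $\infty$ to $0$, so $\theta\mapsto\alpha$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. The second equation follows by evaluating $\int_0^{u_0}(1-e^{-u/\alpha})\,du+(1-u_0)\theta$. □

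### A.4 Proof of Corollary 2

The estimator minimizes $\tau k/m+e_k(D_n)$. By Theorem 1, the distance from $K^*_\lambda/m$ to the compact set of minimizers of $\tau\alpha+F_\gamma(\alpha)$ on $[0,\infty)$ tends to zero in probability.

Since $G\le w(0)$, we have $F_\gamma'(0+)\ge-w(0)$. The allocation with the single entry $h(U/\alpha)$ shows that

$$F_\gamma(\alpha)\le\int_0^1w(u)(1-e^{-u/\alpha})\,du=1-w(0)\alpha+o(\alpha).$$

So $F_\gamma'(0+)=-w(0)$, and (a) follows from convexity.

For $\gamma=0$ we have $\kappa'(s)=\min\{\theta,e^{-s}\}$, and $G=\int_0^\infty\kappa'(s)h(s)\,ds$ equals the left side of (4). This increases strictly from 0 to 1 with $\theta$. Hence $F_0$ is strictly convex, and the unique minimizer is the point at which $G=\tau$. □

### A.5 Proof of Theorem 2

**Part (a).** Mixing feasible distributions shows that $F_*$ is convex, and hence continuous on $(0,\infty)$. In a uniformly random pair $(x,A)$, the alternative $x$ is uniform, and every other alternative belongs to $A$ independently with probability $1/2$.

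Given $k$ preferences, let $Z_r(x)$ count those with exactly $r$ alternatives above $x$. Then $\mathbb EZ_r\le k/N$. By Harris's inequality, the unexplained fraction of pairs is at least $\mathbb E\prod_r(1-2^{-r})^{Z_r}\ge F_*(k/N)$.

Conversely, take $\beta'<\beta$ and a nearly optimal $Z$ for $F_*(\beta')$. By truncation and dominated convergence, we may assume that $Z$ is bounded and that $Z_r=0$ for all $r$ beyond a fixed index. Assign vectors $z(x)$ from its support to the alternatives, with empirical distribution converging to the law of $Z$. For large $N$, we have $\sum_xz_r(x)\le k$ for every $r$.

Give $x$ exactly $z_r(x)$ tokens of level $r$. Independently for each level, place its tokens in distinct, uniformly random lists among $k$ lists. Sort each list by increasing level. The corresponding preference ranks the owners in order of first appearance, and then the other alternatives.

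Condition on the locations of the tokens of $x$. With probability $1-O(1/k)$, they lie in distinct lists. Any given other alternative has tokens in two of these lists with probability $O(k^{-2})$, so with probability $1-O(N/k^2)$ none does. In that case the strict upper contour sets of $x$ in these lists are disjoint, and the set for a token of level $r$ has at most $r$ elements.

The expected error for $x$ is therefore at most $\prod_r(1-2^{-r})^{z_r(x)}+o(1)$. Averaging over $x$ and letting $\beta'\uparrow\beta$ proves the statement about richness.

Now let $\bar\nu$ draw a uniform nonempty menu and then a uniform element of it. Since $|A|/N\to1/2$ in probability, the total variation distance between $\bar\nu$ and the uniform distribution on pairs tends to zero. Thus $e_k(\bar\nu)\to F_*(\beta)$. Random relabeling, as in Observation 1, gives $e_k(D_c)\le e_k(\bar\nu)$ for every $c$.

For uniformly random $c$, the error of fixed preferences is an average of $2^N-1$ independent indicators, with mean at least $e_k(\bar\nu)$. Hoeffding's inequality and a union bound over the $(N!)^k$ choices of preferences complete the proof.

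**Part (b).** Put $a_r=-\ln(1-2^{-r})$, with $a_0=\infty$, and $T_r=\sum_{i>r}a_i$. For $r\ge1$, convexity of $-\ln(1-z)$ gives $a_{r+1}\le a_r/2$ and $2^{-r}\le a_r\le2^{1-r}\ln2$. Hence

$$\tfrac23a_r\le T_r\le a_r\qquad(r\ge1).\tag{10}$$

Let $L=T_{j-2}$ and $\kappa(s)=\int_0^s\min\{e^{-L},e^{-v}\}\,dv$. Then $e^{-s}\ge\kappa(\infty)-\kappa(s)$, with equality for $s\ge L$. By subadditivity, every feasible $Z$ has value at least $\kappa(\infty)-\frac1j\sum_r\kappa(a_r)$.

Consider $j$ equally likely outcomes. In outcome $r\le j-2$, set $Z_r=1$ and all other coordinates to zero. In the last outcome, set $Z_r=1$ for $r\ge j-1$ and $Z_r=0$ otherwise. By (10), $\sum_rZ_ra_r\ge L$ in every outcome. Subadditivity holds with equality, since $\kappa$ is linear on $[0,L]$. So this $Z$ attains the bound, and its value is the stated expression.

**Part (c).** Let $p=\Pr(Z_0=0)\ge1-\beta$. Jensen's inequality, conditional on $Z_0=0$, bounds the value below by $pQ^{\beta/p}$. This increases in $p$, which gives the lower bound.

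For the upper bound, with probability $\beta$ set $Z_0=1$ and all other coordinates to zero. Otherwise set $Z_0=0$ and apply Lemma 2 to $a_1,\dots,a_R$, with

$$\beta_r=\frac\beta{1-\beta}\ge\frac32,\qquad b=\frac{\beta\,T_0}{1-\beta}.$$

Its hypothesis is $\beta_rT_r\ge a_r$, which follows from (10). The resulting sum is at most $b$, and its mean tends to $b$ as $R\to\infty$. The value therefore tends to $(1-\beta)e^{-b}=(1-\beta)Q^{\beta/(1-\beta)}$. □

### A.6 Proof of Theorem 3

**Part (a).** Fix $N_0\ge m^2/\eta$ and $k$ optimal preferences for pure noise on $N_0$ alternatives. Map the alternatives of $D$ independently and uniformly into these $N_0$ alternatives. Pull back the preferences, breaking ties arbitrarily.

A menu is mapped injectively with probability at least $1-\eta$. Conditional on this, its observation is unexplained with probability at most $E_m(k)$. Count an observation as failed if its menu is not mapped injectively or its image is unexplained. Each failure depends on $m$ variables with a fixed finite range, so the method of conditional expectations gives a deterministic polynomial-time algorithm.

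**Part (b).** Let $\varphi$ assign a payoff in $[0,1]$ to each ordering of $\{1,\dots,M\}$, and let $\bar\varphi$ be its average. An *instance* is a list of $M$-tuples of distinct variables. The *value* of an order on the variables is the average payoff of the orderings it induces on the tuples.

I use the main theorem of Guruswami et al. (2011): *assuming the Unique Games Conjecture, for every fixed $\varphi$ and $\xi>0$, it is NP-hard to distinguish instances in which some order has value at least $\max\varphi-\xi$ from instances in which every order has value at most $\bar\varphi+\xi$.* Weights on tuples can be replaced by repetitions at an arbitrarily small cost in $\xi$.

*The reduction.* Let $M=m^d$, and let $q\le M$ be a power of $m$. Identify the positions $1,\dots,M$ with the words of length $d$ over $\{1,\dots,m\}$, in lexicographic order.

Draw a length uniformly from $\{0,\dots,d-1\}$, and a uniform word $\omega$ of that length. Independently for $j=1,\dots,m$, draw a uniform position $I_j$ with prefix $\omega j$. Then $I_1<\dots<I_m$.

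An ordering $\pi$ of the positions divides them into $q$ equal consecutive *grades*, from best to worst. Let $t(\pi)$ be the probability that two of the $I_j$ have the same grade. Set $\varphi(\pi)=1$ for the ordering $1\succ2\succ\dots\succ M$, and $\varphi(\pi)=t(\pi)/2$ otherwise. Under a random ordering, two distinct positions share a grade with probability at most $1/q$. Therefore

$$t\le2\varphi,\qquad\bar\varphi\le\frac1{M!}+\frac1{2q}\binom m2\le\frac{m^2}q.\tag{11}$$

Given an instance, draw a tuple $(v_1,\dots,v_M)$ from it and record the observation $(v_{I_1},\{v_{I_1},\dots,v_{I_m}\})$. Clearing denominators turns this distribution into a data set $D$ of polynomial size.

*Instances of high value.* Suppose some order has value at least $1-\xi$. Since all other payoffs are at most $1/2$, it induces $1\succ\dots\succ M$ on a fraction at least $1-2\xi$ of the tuples. Hence $e_1(D)\le2\xi$.

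*Instances of low value.* Suppose every order has value at most $\bar\varphi+\xi$, and fix $k\le\bar k$ preferences. On a given tuple they induce orderings $\pi_1,\dots,\pi_k$. Color each position by its vector of $k$ grades. Say that the first of $m$ colors *wins* if, in some coordinate, it is strictly better than all the others.

If $m$ colors are independent and identically distributed, the first wins with probability at most $1-E_m(k)$. Indeed, color the alternatives of any data set independently from that distribution, and rank them by each coordinate. Every observation with at most $m$ alternatives is then explained with at least the winning probability.

Let $\mu_\omega$ be the distribution of colors among positions with prefix $\omega$. Along the prefixes of a uniform word, these vectors form a martingale in the Euclidean unit ball. Its expected squared increments sum to at most 1. So, for $\omega$ drawn as above and uniform $j$, we have $\mathbb E\|\mu_{\omega j}-\mu_\omega\|_2^2\le1/d$. By Cauchy–Schwarz,

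$$\mathbb E\sum_{j=1}^m\|\mu_{\omega j}-\mu_\omega\|_1\le m\sqrt{q^k/d}.$$

Given $\omega$, the colors of $I_1,\dots,I_m$ are independent with laws $\mu_{\omega1},\dots,\mu_{\omega m}$. Comparing them with independent draws from $\mu_\omega$, the first wins with overall probability at most $1-E_m(k)+m\sqrt{q^k/d}$.

If the observation is explained, then either the first color wins or two sampled positions share a grade under some $\pi_i$. The latter event has probability at most $\sum_it(\pi_i)$. Averaging over tuples and using (11) gives

$$e_k(D)\ge E_m(k)-m\sqrt{q^{\bar k}/d}-2\bar k\big(m^2/q+\xi\big).$$

Choose $q$ and $\xi$ so that the last term is at most $\eta/2$, which also ensures $2\xi\le\eta$. Then choose $d$ so that the middle term is at most $\eta/2$. □
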